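# The cost of a distant starting point for the Levenberg–Marquardt method and for arbitrary algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the cost of solving nonlinear equations depends on the normalized initial residual $R$. The Jacobian is assumed to be Hölderian continuous and bounded, and the residual to satisfy a Polyak–Łojasiewicz inequality. Let $\kappa$ be the ratio of the Jacobian bound to the constant in that inequality. For every fixed $\kappa\ge10^4$ and $R\to\infty$, we show that the nonmonotone Levenberg–Marquardt (LM) method of Zheng, Yang and Cao takes $\Theta(R)$ iterations in the worst case, while the dimension-free evaluation complexity of the problem class is

$$R\exp\left(-\Theta\left(\sqrt{\ln R}/\kappa\right)\right).$$

Thus the method can be improved by more than any power of $\ln R$, but no algorithm saves a power of $R$. The upper bound is attained by an LM method with recursive extrapolation. The lower bound holds for randomized algorithms, already for one equation in polynomially many unknowns.

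**Keywords:** Levenberg–Marquardt method; nonlinear equations; nonmonotone technique; Hölderian continuity; lower complexity bound

**Mathematics Subject Classification:** 65K05, 90C30, 90C60

## 1. Introduction

We are concerned with solving

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$. Norms are Euclidean, and we write $F_k=F(x_k)$ and $J_k=J(x_k)$. The Levenberg–Marquardt (LM) method [1, 2] uses the trial step

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{1.2}$$

Yamashita and Fukushima [3] took $\lambda_k=\|F_k\|^2$, and Fan [4] took $\lambda_k=\mu_k\|F_k\|$ with an adaptive factor $\mu_k$. These choices work well near the solution set, but they can shorten the step severely when the residual is large. Amini and Rostami [5] addressed this with a variable exponent. Amini, Rostami and Caristi [6] used a bounded function of the residual and a nonmonotone test. Recently, Zheng, Yang and Cao [7] combined that test with

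$$\lambda_k=\frac{\mu_k\|F_k\|^{\delta_k}}{1+\|J_k^TF_k\|^{\delta_k}},\qquad \delta_k=\begin{cases}1/\|F_k\|,&\|F_k\|\ge1,\\ 1+1/\ln(k+e),&\text{otherwise}.\end{cases} \tag{1.3}$$

Their global analysis assumes a bounded and Hölderian continuous Jacobian, and gives no iteration count. In most of their tests, multiplying the starting point by $100$ adds only a few iterations. This raises the question of how cheap a distant start can be made under such assumptions, by (1.3) or by any other means.

The step (1.2) vanishes at every stationary point of $\|F\|^2$. We therefore exclude stationary points that are not solutions, through the Polyak–Łojasiewicz (PL) inequality $\|J^TF\|\ge\sigma\|F\|$.

For uniformly nondegenerate systems with a Lipschitz Jacobian, Nesterov [8] and Polyak and Tremba [9] bounded the global phase by a multiple of the initial residual. In the closest earlier work, Yudin and Gasnikov [10] proved that this linear dependence is optimal for nondegenerate systems and for PL systems, in a model that counts linearizations. Yue, Fang and Lin [11] proved that gradient descent is optimal among deterministic first-order methods for smooth PL functions. A bound on $\|J\|$ is not a parameter of these results. Without smoothness, Kornowski, Padmanabhan and Shamir [12] showed that descent can be exponentially hard even when the slope is bounded above and below.

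The bound on the Jacobian assumed in [7] changes the answer. Let $\kappa$ be this bound divided by $\sigma$, and let $R$ be the normalized initial residual. Let $Q(R)$ be the dimension-free number of evaluations needed to reach normalized residual $1$, as defined in Section 2. For every fixed Hölder exponent, every fixed $\kappa\ge10^4$ and all sufficiently large $R$, we prove that

$$R\exp\left(-\frac{10^5\sqrt{\ln R}}{\kappa}\right)\le Q(R)\le R\exp\left(-\frac{\sqrt{\ln R}}{100\,\kappa}\right). \tag{1.4}$$

So the linear bound is no longer optimal, but its exponent is. The main result is the left inequality, which needs a nearly linear lower bound while $\kappa$ stays fixed.

In Section 2, we determine the worst-case cost of the method of [7]. Section 3 presents an algorithm that attains the upper bound in (1.4), and Section 4 proves the lower bound. Section 5 gives the conclusions and the limits of the results.

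## 2. The nonmonotone algorithm and its global complexity

**Assumption 2.1.** *There are $\nu\in(0,1]$, $\kappa\ge1$ and $R\ge2$ such that $\|F(x_0)\|\le R$ and, for all $x,y\in\mathbb R^n$,*

*(a) $\|J(x)-J(y)\|\le\|x-y\|^\nu$;*

*(b) $\|J(x)\|\le\kappa$;*

*(c) $\|J(x)^TF(x)\|\ge\|F(x)\|$.*

Parts (a) and (b) are Assumption 2.1 of [7] in normalized form. General constants $c_h,c_J,\sigma$ in (a), (b), (c) reduce to this case by scaling $x$ and $F$, with $\kappa=c_J/\sigma$ and $R=c_h^{1/\nu}\sigma^{-1-1/\nu}\|F(x_0)\|$. By (a),

$$\|F(x+d)-F(x)-J(x)d\|\le\|d\|^{1+\nu}. \tag{2.1}$$

An *evaluation* at $x$ returns $F(x)$ and $J(x)$. An *algorithm* knows $\nu,\kappa,R,x_0$ and the dimensions. It chooses each evaluation point as a measurable function of the earlier answers and a random seed. We define $Q(R)$ as the least $N$ such that, in all dimensions, some algorithm evaluates a point with $\|F\|\le1$ within $N$ evaluations, with probability at least $1/2$, on every problem satisfying Assumption 2.1.

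We recall the method of [7], stopped at this accuracy. Put

$$M_k=\max_{0\le j\le\min\{N_0,k\}}\|F_{k-j}\|,\qquad Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2.$$

**Algorithm 1** (the nonmonotone LM method of [7])

**Step 0:** Choose an integer $N_0\ge0$, $\mu_0>\mu_{\min}>0$ and $0<p_0\le p_1\le p_2<1$. Set $k=0$.

**Step 1:** If $\|F_k\|\le1$, stop.

**Step 2:** Obtain $d_k$ from (1.2) and (1.3). Set $\hat r_k=(M_k^2-\|F(x_k+d_k)\|^2)/Pred_k$.

**Step 3:** If $\hat r_k<p_0$, replace $\mu_k$ by $4\mu_k$ and return to Step 2. Otherwise set $x_{k+1}=x_k+d_k$.

**Step 4:** Let $\mu_{k+1}$ be $4\mu_k$, $\mu_k$ or $\max\{\mu_k/4,\mu_{\min}\}$ according as $\hat r_k<p_1$, $\hat r_k\in[p_1,p_2]$ or $\hat r_k>p_2$. Increase $k$ by one and return to Step 1.

**Theorem 2.1.** *Under Assumption 2.1, Algorithm 1 stops within $C(N_0+1)R$ iterations. If $\kappa\ge40$ and $R$ is sufficiently large, it needs at least $c(N_0+1)R$ iterations on some such problem with $n=2$ and $m=1$. The constants $c,C>0$ depend only on $\nu,\kappa,\mu_0,\mu_{\min},p_0,p_1,p_2$.*

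*Proof. Upper bound.* While $\|F_k\|>1$, we have $\mu_k/(1+\kappa)\le\lambda_k\le\mu_k$. Moreover, (1.2) gives

$$\|d_k\|\le\frac{\kappa\|F_k\|}{\lambda_k},\qquad Pred_k\ge\frac{\|F_k\|^2}{\kappa^2+\lambda_k}. \tag{2.2}$$

If $\lambda_k\ge\kappa^2\|F_k\|$, then $\|d_k\|\le1$, and (2.1) and (2.2) yield

$$\hat r_k\ge1-\frac{3\|F_k\|\|d_k\|^{1+\nu}}{Pred_k}\ge1-6\kappa\left(\frac{\kappa\|F_k\|}{\lambda_k}\right)^\nu.$$

Hence there is $C_1\ge\mu_0$ such that $\mu_k\ge C_1\|F_k\|$ implies $\hat r_k>p_2$. The sequence $M_k$ is nonincreasing, so $\mu_k\le4C_1R$ throughout.

Suppose that $M_k\le\rho$, where $1\le\rho\le R$. After $O(\ln R)$ further iterations, $\mu_k\le4C_1\rho$ holds permanently. Then (2.2) gives $Pred_k\ge c_1\|F_k\|^2/\rho$. It also gives $\|F_{k+1}\|\le C_2\|F_k\|$, because $\lambda_k\ge\mu_{\min}/(1+\kappa)$. The acceptance test therefore implies

$$(1+c_2/\rho)\|F_{k+1}\|^2\le M_k^2.$$

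So $M_k^2$ is divided by at least $1+c_2/\rho$ every $N_0+1$ iterations. The algorithm stops or reaches $M_k\le\rho/2$ within $O((N_0+1)\rho+\ln R)$ iterations. Summing over $\rho=R,R/2,\dots$ proves the bound.

*Lower bound.* We construct $F(t,y)=R-t-b(y)$ with $x_0=(0,0)$. Where $F>0$, the trial step is $\alpha(1,b'(y))$ with $\alpha=F/(\|\nabla F\|^2+\lambda)$, and $0<Pred\le2\alpha F\|\nabla F\|^2$.

Fix a large constant $L$ depending on $\nu$. For large $R$, exactly one $\mu\in\{\mu_0,4\mu_0,16\mu_0,\dots\}$ satisfies $a:=2R/\mu\in[L,4L)$. If $0.9R\le F\le R$ and $|b'|\le2$, then (1.3) gives $\lambda=(1/2+o(1))\mu$ uniformly as $R\to\infty$. Thus

$$0.89a\le\alpha\le1.01a,\qquad Pred\le11Ra. \tag{2.3}$$

At $x_0$, the smaller values $\mu_0,\dots,\mu/4$ give $\alpha\ge3a$.

Prescribe $F_0=R$ and the slopes $b'_0=-1$ and $b'_k=2$ for $k\ge1$. Compute $\alpha_k$ and $Pred_k$ from $F_k,b'_k,\mu$, and set

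$$(t_{k+1},y_{k+1})=(t_k,y_k)+\alpha_k(1,b'_k),\qquad F_{k+1}=(M_k^2-p_1Pred_k)^{1/2}.$$

By induction and (2.3),

$$F_k^2\ge R^2-11Ra\left\lceil\frac{k}{N_0+1}\right\rceil\ge(0.9R)^2\qquad\text{for }k\le k^*:=(N_0+1)\left\lfloor\frac R{60a}\right\rfloor.$$

Since $F_k\le M_k$ and $M_k$ is nonincreasing, we also have $|F_{k+1}^2-F_k^2|\le11Ra$. Consecutive values of $b_k:=R-t_k-F_k$ therefore differ by at most $8a$.

The nodes $-3a<y_1<y_0<y_2<\dots<y_{k^*}$ are at least $0.75a$ apart. Let $b$ be the piecewise cubic Hermite interpolant with value $-3a$ and slope $1$ at $-3a$, and with value $b_k$ and slope $b'_k$ at $y_k$. Extend it linearly at both ends. The difference quotients are at most $22$ in absolute value, so $|b'|\le37$ and $b'$ is $O(1/L)$-Lipschitz. For large $L$, Assumption 2.1 holds with $\kappa=40$.

The initial trials with $\alpha\ge3a$ have $F(\alpha,-\alpha)=R$ and are rejected. After that $\hat r_k=p_1$, so each step is accepted and $\mu$ is unchanged. The algorithm follows the prescribed points for $k^*$ iterations. □

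## 3. The new algorithm and its global complexity

The following method tries, at every scale, to repeat its last displacement at the price of one evaluation. This trial is the pattern move of Hooke and Jeeves [13]. The analysis uses the principle, familiar from Jones [14], that a curve of bounded length cannot bend substantially at all scales. Put

$$\Delta=\min\{4^{-1/\nu},(2\kappa^2)^{-1}\},\qquad D=\lceil\log_2(8R/\Delta)\rceil,\qquad \ell_j=2^j\Delta,$$

$$\sigma_j(x,y)=\frac{\|F(x)\|-\|F(y)\|}{\ell_j}-\frac{\|y-x\|^2}{4\ell_j^2}-\frac14+\frac j{8D}. \tag{3.1}$$

**Algorithm 2** (the LM method with recursive extrapolation)

Call $E_D(x_0)$, and stop as soon as an evaluated point has $\|F\|\le1$. The procedure $E_j(x)$ is as follows.

**Step 1:** If $j=0$, compute an LM step $d$ that minimizes $\|F(x)+J(x)d\|$ subject to $\|d\|\le\Delta$. Evaluate at $x+d$ and return this point.

**Step 2:** If $j\ge1$, compute $y=E_{j-1}(x)$ and evaluate at $z=2y-x$.

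**Step 3:** If $\sigma_j(x,z)\ge0$, return $z$. Otherwise return $E_{j-1}(y)$.

Define $s=\kappa\sqrt{2/D}$, $\beta=1/(70\kappa\sqrt D)$ and $\omega(t)=4+\arctan(t/s)$. On $[0,\infty)$, the function $\omega$ is concave and takes values in $[4,6)$.

**Lemma 3.1.** *Under Assumption 2.1, suppose that $E_j(x)$ returns $x^+$. Then $\|x^+-x\|\le\ell_j$ and $\sigma_j(x,x^+)\ge0$. The call computes at most*

$$\tfrac14(2-2\beta)^j\,\omega(\sigma_j(x,x^+))$$

*LM steps.*

*Proof.* Let $j=0$. Comparison with the step of length $\Delta$ along $-J^TF$ gives $\|F+Jd\|^2\le\|F\|^2-2\Delta\|F\|+\kappa^2\Delta^2$. Since $\|F\|>1$, we obtain $\|F+Jd\|\le\|F\|-3\Delta/4$. By (2.1), the residual decreases by at least $\Delta/2$. Thus $\sigma_0\ge0$, and the lemma holds for $j=0$.

Let $j\ge1$ and argue by induction. The bound on $\|x^+-x\|$ is immediate.

*Case 1: $z$ is accepted.* Then $\sigma_j(x,z)\ge0$, and the number of LM steps is at most $\frac32(2-2\beta)^{j-1}\le(2-2\beta)^j$.

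*Case 2: $z$ is rejected.* Write $a=(y-x)/\ell_{j-1}$, $a'=(x^+-y)/\ell_{j-1}$ and $\sigma^+=\sigma_j(x,x^+)$. Let $\bar\sigma\ge0$ be the mean of $\sigma_{j-1}(x,y)$ and $\sigma_{j-1}(y,x^+)$. By the parallelogram identity,

$$\sigma^+=\bar\sigma+\frac{\|a-a'\|^2}{16}+\frac1{8D}>0. \tag{3.2}$$

The function $\sigma_j(x,\cdot)$ is $(\kappa+\frac12)/\ell_j$-Lipschitz on the ball of radius $\ell_j$ about $x$. It is negative at $z$, and $\|z-x^+\|=\ell_{j-1}\|a-a'\|$. Hence $\sigma^+\le\kappa\|a-a'\|$, and (3.2) gives

$$\sigma^+-\bar\sigma\ge\frac{(\sigma^+)^2+s^2}{16\kappa^2}.$$

By concavity,

$$\omega(\sigma^+)-\omega(\bar\sigma)\ge\omega'(\sigma^+)(\sigma^+-\bar\sigma)\ge\frac s{16\kappa^2}\ge6\beta.$$

Therefore $\omega(\bar\sigma)\le(1-\beta)\omega(\sigma^+)$. By concavity again, the two subcalls together compute at most $\frac12(2-2\beta)^{j-1}\omega(\bar\sigma)$ LM steps. The claim follows. □

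**Theorem 3.1.** *Fix $\nu\in(0,1]$ and $\kappa\ge1$. For all sufficiently large $R$, Algorithm 2 finds a point with $\|F\|\le1$ within*

$$R\exp\left(-\frac{\sqrt{\ln R}}{100\,\kappa}\right)$$

*evaluations on every problem satisfying Assumption 2.1.*

*Proof.* If $E_D(x_0)$ returned, Lemma 3.1 would give a decrease of at least $\ell_D/8\ge R$. So the stopping test is met first.

At that moment there is at most one unfinished call at each level, and each has at most one finished direct subcall. By Lemma 3.1, the total number of LM steps is $O((2-2\beta)^D)$. At each level there are no more calls than LM steps, and each call makes at most one evaluation of its own. The number of evaluations is thus

$$O\left(D\,2^De^{-\sqrt D/(70\kappa)}\right).$$

Since $2^D\le16R/\Delta$ and $\ln R\le D=O(\ln R)$, the result follows. □

**Remark 3.1.** Once $\|F\|\le1$, the computation for $j=0$ shows that an LM step of radius $\Delta\|F\|$ multiplies the residual by at most $1-\Delta/2$. Accuracy $\varepsilon$ then costs $O(\ln(1/\varepsilon))$ more evaluations, independently of $R$.

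## 4. A lower bound for all algorithms

We construct a scalar function whose gradient norm lies between $1$ and $\kappa$ everywhere, and which reveals one new coordinate per evaluation. Revealing coordinates one at a time and hiding them by a random rotation is a standard technique; see Carmon et al. [15]. The difficulty here is to keep both gradient bounds independent of the number of coordinates.

For this purpose we count how many coordinates exceed each of $K+1$ thresholds and take a smoothed minimum of the counts. As in Nesterov [16], the smoothing adds a convex term on a simplex. The new ingredient is the choice of this term, which makes the squared contributions of the thresholds to the gradient comparable to a telescoping sum.

Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. Fix $\eta\in(0,1]$ and a large integer $K$. Put

$$s_j=4\cdot3^j,\qquad G=e^{2\eta\sqrt{K+1}},\qquad T=\lfloor s_K^2/G^2\rfloor,\qquad V=3s_K^2/G,$$

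$$W=\Big\{(w_0,\dots,w_K):w_j\ge0,\ \sum_jw_j=G-1\Big\},\qquad h(r)=\Big(1+\frac{(1-r)(2-r)}9\Big)^{-1}.$$

For $w\in W$, set $b_{-1}=v_{-1}=r_{-1}=1$ and

$$b_j=b_{j-1}+w_j,\qquad r_j=v_{j-1}/b_j,\qquad v_j=b_jh(r_j)\qquad(0\le j\le K).$$

Finally, define

$$\Gamma(w)=\frac{s_K^2}{v_K},\qquad q_K=\frac{s_K^2}{v_K^2},\qquad q_{j-1}=h'(r_j)q_j,\qquad \theta_j=\frac{w_j\sqrt{q_j}}{s_j}.$$

**Lemma 4.1.** *The function $\Gamma$ is smooth near $W$ and convex on $W$. For every $w\in W$, we have $0<\Gamma\le\frac{11}9s_K^2/G$ and*

*(a) $q_j/9\le q_{j-1}\le q_j$ and $G^{-2}\le q_j/s_j^2\le1$ for $0\le j\le K$;*

*(b) $\frac9{11}q_j\le\partial_{j+1}\Gamma-\partial_j\Gamma\le\frac89q_j$ for $0\le j<K$;*

*(c) $\eta^2/24\le\sum_{j=0}^K\theta_j^2\le2$.*

*Proof.* We have $h'(r)=(3-2r)h(r)^2/9$. The function $g=1/h$ satisfies $2(g')^2\le2/9\le gg''$ on $[0,1]$, so $h$ is increasing and concave there. From the values at the endpoints,

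$$\max\{r,\tfrac9{11}\}\le h\le1,\qquad \tfrac19\le h'\le\tfrac13,\qquad \tfrac9{11}\le h-rh'\le\tfrac89. \tag{4.1}$$

By induction, $1\le v_{j-1}\le v_j\le b_j\le G$ and $r_j\in(0,1]$. Also $v_K\ge9G/11$.

The function $(b,v)\mapsto bh(v/b)$ is concave and increasing in $v$ for $0<v\le b$. Hence every $v_j$ is concave in $w$, and $\Gamma$ is convex. Smoothness is clear. Regarding $\Gamma$ as a function of $b_0,\dots,b_K$, the chain rule gives

$$\partial_{j+1}\Gamma-\partial_j\Gamma=-\frac{\partial\Gamma}{\partial b_j}=q_j\big(h(r_j)-r_jh'(r_j)\big).$$

This proves (b).

Put $\Omega_j=q_jv_j^2/s_j^2$ for $-1\le j\le K$. Since $v_{j-1}/v_j=r_j/h(r_j)$,

$$\Omega_K=1,\qquad \Omega_{j-1}=r_j^2(3-2r_j)\,\Omega_j\le\Omega_j. \tag{4.2}$$

Thus $q_j/s_j^2=\Omega_j/v_j^2\le1$. The rest of (a) follows from (4.1) and $q_K/s_K^2\ge G^{-2}$.

For (c), put $a_j=w_j/b_j$ and $e_j=(1-r_j)\sqrt{\Omega_j}$, so that $e_{-1}=0$. The identity $1-r^2(3-2r)=(1-r)^2(1+2r)$ and (4.2) give

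$$e_j^2\le\Omega_j-\Omega_{j-1}\le3e_j^2. \tag{4.3}$$

From $r_j=(1-a_j)h(r_{j-1})$ we obtain

$$0\le(1-r_j)-a_j=\tfrac19r_j(1-r_{j-1})(2-r_{j-1})\le\tfrac29r_j(1-r_{j-1}). \tag{4.4}$$

Now $\theta_j=a_j\sqrt{\Omega_j}/h(r_j)$ and $r_j^2\Omega_j\le\Omega_{j-1}$. Hence (4.4) yields

$$\theta_j\le\tfrac{11}9e_j,\qquad e_j\le\theta_j+\tfrac29e_{j-1}.$$

The second inequality implies $\sum e_j^2\le(9/7)^2\sum\theta_j^2$. Summing (4.3), we conclude that

$$\tfrac16(1-\Omega_{-1})\le\sum_j\theta_j^2\le2.$$

It remains to show that $\Omega_{-1}\le1-\eta^2/4$. By (4.2) and (4.4), $\Omega_{-1}\le\prod_j(1-a_j^2)$. If some $a_j\ge1/2$, this product is at most $3/4$. Otherwise, $\prod_j(1-a_j)=1/G$ gives

$$2\eta\sqrt{K+1}=\ln G\le2\sum_ja_j\le2\sqrt{K+1}\Big(\sum_ja_j^2\Big)^{1/2}.$$

Then $\Omega_{-1}\le\exp(-\eta^2)\le1-\eta^2/4$. □

For $u\in\mathbb R^T$, define $A_j(u)=\sum_{i=1}^T\chi(u_i/s_j)$ and

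$$P(u)=\min_{w\in W}\Big\{\sum_{j=0}^Kw_jA_j(u)+\Gamma(w)+\frac{\|w\|^2}{2G^3}\Big\}. \tag{4.5}$$

**Lemma 4.2.** *The function $P$ is continuously differentiable, and*

*(a) $0\le P\le V$;*

*(b) $\partial_iP\ge0$, and $\partial_iP(u)=0$ unless $0<u_i<s_K$;*

*(c) $\|\nabla P\|^2\le216$ everywhere, and $\|\nabla P(u)\|\ge\eta/24$ if some $u_i\in[1,3]$;*

*(d) $\nabla P$ is Lipschitz continuous with constant $55(K+1)G^3$.*

*Proof.* By strong convexity, the minimizer $w=w(u)$ is unique and continuous in $u$. Danskin's theorem [17] states that the minimum of a $C^1$ family over a compact set, when attained uniquely, has the gradient of the minimizing member. Thus

$$\nabla P(u)=\sum_jw_j\nabla A_j(u). \tag{4.6}$$

This gives (b). The three terms in (4.5) are nonnegative and at most $GT$, $\frac{11}9s_K^2/G$ and $1/(2G)$, which gives (a).

For (c), we use two elementary inequalities:

$$\chi(3t)-\chi(t)\le2\chi'(t)^2\quad(t\in\mathbb R),\qquad \chi(t)-\chi(t/3)\ge\tfrac23t^2\quad(0\le t\le1).$$

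In the first, the left side is at most $27t^2$ on $[0,\frac13]$ and at most $3(1-t)^2$ on $[\frac13,1]$. On these intervals, $\chi'(t)^2$ is at least $16t^2$ and $4(1-t)^2$, respectively. The second follows from $t^2\le\chi(t)\le3t^2$. Together with $\chi'(t)\le6t$ on $[0,1]$, they give

$$\|\nabla A_j\|^2\ge\frac{A_{j-1}-A_j}{2s_j^2},\qquad 0\le\langle\nabla A_j,\nabla A_l\rangle\le\frac{54(A_j-A_{j+1})}{s_l^2}\quad(l\ge j). \tag{4.7}$$

Let $D_j=A_j+\partial_j\Gamma+w_j/G^3$, and let $I(u)$ be the set of indices in $\{0,\dots,K\}$ at which $D_j$ is smallest. By optimality, $w$ is supported in $I(u)$. Lemma 4.1(a) gives $|w_j-w_{j+1}|/G^3\le G^{-2}\le q_j/16$. Hence, by Lemma 4.1(b),

$$\tfrac34q_j\le(A_j-A_{j+1})-(D_j-D_{j+1})\le q_j\qquad(0\le j<K). \tag{4.8}$$

Let $j\in I(u)$. Then $A_j-A_{j+1}\le q_j$. For $j<K$ this follows from (4.8), and for $j=K$ from $A_K\le T\le q_K$. So (4.7) gives

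$$\langle\nabla A_j,\nabla A_l\rangle\le54q_j/s_l^2\qquad(j\in I(u),\ l\ge j). \tag{4.9}$$

Since $q_j\le q_l$ for $j\le l$, we obtain

$$\|\nabla P\|^2\le54\sum_{j,l}3^{-|j-l|}\theta_j\theta_l\le108\sum_j\theta_j^2\le216.$$

If $j\in I(u)$ and $j\ge1$, then (4.8) also gives $A_{j-1}-A_j\ge\frac34q_{j-1}\ge q_j/12$. By (4.7),

$$\|\nabla A_j\|^2\ge\frac{q_j}{24s_j^2}.$$

If some $u_i\in[1,3]$, this holds for $j=0$ as well, because $\|\nabla A_0\|\ge9/32$ and $q_0/s_0^2\le1$. The inner products in (4.7) are nonnegative, so in that case

$$\|\nabla P\|^2\ge\frac1{24}\sum_j\theta_j^2\ge\frac{\eta^2}{576}.$$

For (d), fix $u$, let $u'\to u$ and write $w'=w(u')$. By continuity, $I(u')\subseteq I(u)$ for $u'$ near $u$. Adding the two optimality inequalities gives

$$G^{-3}\|w'-w\|^2\le\sum_{j\in I(u)}(w'_j-w_j)(A_j(u)-A_j(u')).$$

By (4.9), $\|\nabla A_j(u)\|^2\le54$ for $j\in I(u)$. Hence

$$\|w'-w\|\le\big(G^3\sqrt{54(K+1)}+o(1)\big)\|u'-u\|.$$

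Every $\nabla A_j$ is $1$-Lipschitz, so (4.6) yields

$$\|\nabla P(u')-\nabla P(u)\|\le\big(54(K+1)G^3+G+o(1)\big)\|u'-u\|.$$

This pointwise bound holds at every $u$, and therefore implies (d). □

We next link the coordinates into a chain. Let $\psi(t)=\int_0^t\min\{\max\{s,0\},1\}\,ds$. For $y\in\mathbb R^{T+1}$, with the convention $y_0=1$, put

$$u_i=y_i-1+3\chi(2y_{i-1}-1)\qquad(1\le i\le T+1),$$

$$\Phi(y)=P(u_1,\dots,u_T)+3\psi(u_{T+1}),\qquad \Psi(y)=\psi\big(\operatorname{dist}(y,[-\tfrac14,\infty)^{T+1})\big).$$

The following terms handle evaluation points of arbitrarily large norm. Set

$$\zeta=\frac\eta{24},\qquad B=\frac{300\sqrt{T+1}\,(s_K+2)}\zeta,\qquad \rho(x)=\psi(\|x\|-B),\qquad \tau(x)=\frac{\rho(x)}{8B}.$$

Let $\mathbf 1$ be the vector of ones. For $U\in\mathbb R^{n\times(T+1)}$ with columns $U_i$, define

$$f_U(x)=2V-\Phi(U^Tx-\tau(x)\mathbf 1)+\Psi(U^Tx+\tau(x)\mathbf 1)+\rho(x). \tag{4.10}$$

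Let $U^{(k)}$ be obtained from $U$ by replacing all columns after the $k$th by zero.

**Lemma 4.3.** *Suppose that $U$ has orthonormal columns. Then $V\le f_U(0)\le2V$, and*

*(a) $\eta/48\le\|\nabla f_U\|\le153$ everywhere;*

*(b) $\nabla f_U$ is $C(K+1)G^3$-Lipschitz for an absolute constant $C$;*

*(c) if $1\le k\le T$ and $|\langle U_i,x\rangle|\le\|x\|/(8B)$ for all $i\ge k$, then $f_U(x)\ge V$ and $f_U=f_{U^{(k)}}$ near $x$.*

*Proof.* At the origin $u_{T+1}<0$ and $\Psi=\rho=0$, so the first claim follows from Lemma 4.2(a).

The Jacobian of $y\mapsto u$ is bidiagonal, with diagonal entries $1$ and subdiagonal entries in $[0,9]$. It has norm at most $10$ and is $72$-Lipschitz. Hence $\|\nabla\Phi\|\le150$, and componentwise

$$\nabla\Phi\ge(\nabla P,\,3\psi'(u_{T+1}))\ge0.$$

The functions $\Psi$ and $\rho$ are Moreau envelopes of distances to convex sets. Their gradients have norm at most $1$ and are $1$-Lipschitz. Also $\nabla\Psi\le0$ componentwise. Since $\|\mathbf 1\|\le B$, part (b) follows from Lemma 4.2(d) and the chain rule.

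For (a), write $\nabla f_U=g+t\,x/\|x\|$, where

$$g=U(\nabla\Psi-\nabla\Phi),\qquad t=\psi'(\|x\|-B)\Big(1+\frac{\langle\nabla\Phi+\nabla\Psi,\mathbf 1\rangle}{8B}\Big).$$

Then $0\le t\le3/2$. The radial term is absent for $\|x\|\le B$, and $t\ge1/2$ for $\|x\|\ge B+1$. By the signs above,

$$\max\{\|\nabla\Phi\|,\|\nabla\Psi\|\}\le\|g\|\le151.$$

This gives the upper bound. For the lower bound, let $y=U^Tx-\tau\mathbf 1$.

*Case 1: $u_{T+1}\ge1$.* Then $\|g\|\ge3$, so $\|\nabla f_U\|\ge3/2$.

*Case 2: $u_{T+1}<1$.* We first show that

$$\|g\|\ge\zeta\quad\text{if }\|x\|\le B+1,\qquad \langle g,x\rangle\ge-\tfrac12\zeta\|x\|\quad\text{if }\|x\|\ge B. \tag{4.11}$$

If $\|x\|\le B+1$, then $\tau\le1/4$. If some $y_i<-1$, then $y_i+2\tau<-1/2$, so $\|\nabla\Psi\|\ge1/4\ge\zeta$. Otherwise, there is a first index $i\in\{1,\dots,T\}$ with $y_i\le1$, since $y_T>1$ would imply $u_{T+1}\ge1$. For this index $u_i=y_i+2\in[1,3]$, and Lemma 4.2(c) applies.

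For the second claim, $\partial_i\Psi\ne0$ requires $\langle U_i,x\rangle<0$, so $\Psi$ contributes a nonnegative amount to $\langle g,x\rangle$. In Case 2, $\partial_i\Phi\ne0$ requires $y_i\le s_K+1$. For $\|x\|\ge B$ we have $s_K+1+\tau\le(s_K+2)\|x\|/B$, and therefore

$$\langle g,x\rangle\ge-150\sqrt{T+1}\,(s_K+1+\tau)\ge-\tfrac12\zeta\|x\|.$$

By (4.11), $\|\nabla f_U\|^2\ge\zeta^2+t^2-\zeta t\ge\frac34\zeta^2$ when $\|x\|\le B+1$. When $\|x\|\ge B+1$, the radial component of $\nabla f_U$ is at least $(1-\zeta)/2$. In both situations $\|\nabla f_U\|\ge\zeta/2$, which proves (a).

For (c), the inequality $\|x\|\le\rho(x)+B+\frac12$ gives $|\langle U_i,x\rangle|<\tau(x)+\frac14$ for $i\ge k$. These strict inequalities persist near $x$. There, for both $U$ and $U^{(k)}$, we have $u_i<0$ for $i>k$, and the coordinates with $i\ge k$ do not contribute to $\Psi$. The values $u_1,\dots,u_k$ are the same for both matrices. By Lemma 4.2(b), the two functions agree. Finally, $u_{T+1}<0$ gives $\Phi\le V$, so $f_U(x)\ge V$. □

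**Theorem 4.1.** *Fix $\nu\in(0,1]$ and $\kappa\ge10^4$. Let $R$ be sufficiently large and $n\ge R^5$. For every deterministic or randomized algorithm, there is $F:\mathbb R^n\to\mathbb R$ satisfying Assumption 2.1 with $x_0=0$ and having the following property. With probability at least $9/10$, each of the first*

$$\left\lceil R\exp\left(-\frac{10^5\sqrt{\ln R}}{\kappa}\right)\right\rceil$$

*evaluation points $x$ satisfies $F(x)\ge F(0)/2>1$.*

*Proof.* Take $\eta=10^4/\kappa$ and $S=C_0(K+1)G^3$, where $C_0\ge1$ depends only on $\nu$ and $\kappa$. Define

$$F_U(x)=\frac{48S}\eta f_U(x/S).$$

If $U$ has orthonormal columns, Lemma 4.3(a) gives $1\le\|\nabla F_U\|\le7344/\eta\le\kappa$. So parts (b) and (c) of Assumption 2.1 hold. By Lemma 4.3(b), $\nabla F_U$ is $H$-Lipschitz with $H=48C/(\eta C_0)$. Hence

$$\|\nabla F_U(x)-\nabla F_U(y)\|\le(2\kappa)^{1-\nu}H^\nu\|x-y\|^\nu,$$

and part (a) holds for a large enough $C_0$.

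Moreover, $R_K/2\le F_U(0)\le R_K$, where

$$R_K=\frac{96SV}\eta=\frac{288C_0}\eta(K+1)G^2s_K^2.$$

Choose the largest $K$ with $R_K\le R$. The ratios $R_{K+1}/R_K$ are bounded, so $R=O(R_K)$. Also $s_K^2\le R$, so $K+1\le\ln R$. For some $c=c(\nu,\kappa)>0$ and all large $R$,

$$T\ge\frac{cR}{(K+1)G^4}\ge\frac{cR}{\ln R}\exp\left(-\frac{8\cdot10^4\sqrt{\ln R}}\kappa\right)\ge R\exp\left(-\frac{10^5\sqrt{\ln R}}\kappa\right).$$

Draw $U$ uniformly among the matrices with orthonormal columns. Consider an auxiliary run in which the $k$th evaluation, at $x^k$, is answered using $F_{U^{(k)}}$. Then $x^k$ depends only on the seed and on $U_1,\dots,U_{k-1}$. Given these, each $U_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Chebyshev's inequality gives

$$\Pr\left(|\langle U_i,x^k\rangle|>\frac{\|x^k\|}{8B}\right)\le\frac{64B^2}{n-T}.$$

There are at most $T(T+1)$ pairs $(k,i)$ with $k\le T$. Since $T\le R$ and $B^2=O(R^2)$, the probability that any of these events occurs is $O(1/R)$. This is at most $1/10$ for large $R$.

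Suppose that none occurs. Lemma 4.3(c), applied at $x^k/S$, shows that every auxiliary answer is also the answer for $F_U$. By induction, the auxiliary run coincides with the true run for $T$ evaluations, and

$$F_U(x^k)\ge R_K/2\ge F_U(0)/2>1\qquad(1\le k\le T).$$

Averaging over $U$ gives a fixed matrix for which this holds with probability at least $9/10$ over the seed. □

Theorems 3.1 and 4.1 together prove (1.4).

**Remark 4.1.** Lemma 4.3(c) gives agreement on a neighborhood. The lower bound therefore remains valid if an evaluation returns arbitrary local information about $F$. Appending zero equations preserves Assumption 2.1, so the bound also holds for singular square systems.

## 5. Conclusions

We considered equations with a bounded, Hölderian continuous Jacobian that satisfy a PL inequality. For fixed $\kappa\ge10^4$, the method of [7] takes $\Theta((N_0+1)R)$ iterations in the worst case. The best dimension-free cost is $R\exp(-\Theta(\sqrt{\ln R}/\kappa))$. In particular, no LM parameter, acceptance rule or randomization can guarantee a cost of $O(R^{1-\epsilon})$ on this class for any $\epsilon>0$.

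The results are asymptotic, the constants have not been optimized, and we make no claim about the practical speed of Algorithm 2. Theorem 4.1 uses nonisolated solutions and a dimension that grows with $R$. It does not cover fixed dimension, nonsingular square systems or the range $1<\kappa<10^4$.
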